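# Routing by Group to Select Fair Classifiers: Minimax Regret and the Price of Blind Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting one of $N$ classifiers for accuracy and for fairness across $M$ sensitive groups seems to require data on all $NM$ classifier–group pairs. We show that it need not, provided that the group of a case may influence which classifier is queried. For equally frequent groups and the average pairwise demographic parity gap, the minimax regret over $T$ cases is $\tilde\Theta(\sqrt{NMT})$ for group-blind policies but $\tilde\Theta(\sqrt{(N+M)T})$ for group-aware ones. When $N\le M$, one query per case therefore matches batch evaluation, which queries every classifier on every case. These rates are instances of a single formula. We prove it, up to logarithmic factors, for every spectral (rank-weighted) gap, every group distribution, every number of queries per case, and every limit on how strongly routing may depend on the group. The upper bound extends to all suprema of spectral gaps, and it provably fails for certain gaps defined by overlapping subgroups.

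## 1 Introduction

An organization with several black-box models or human experts for one classification task must often settle on a single agent. The choice depends on accuracy and on how evenly the agent treats demographic groups, and both must be learned from real cases. Batch evaluation sends every case to all $N$ agents, which multiplies the cost of each case by $N$.

Kher, Do, Zhong and Smyth (2026) asked how well the choice can be made online, with one agent per case, and how the answer depends on the group proportions. They posed a bandit problem in which an agent's utility is its accuracy minus $\lambda$ times its fairness gap. For two groups, under two conditions on the best agent, they bounded the regret of Thompson sampling by $\tilde O(\sqrt{NT}+\lambda\sqrt{NT/\pi_{\min}})$, where $\pi_{\min}$ is the smaller group proportion. For more groups they proposed the largest or the average pairwise gap, without a regret guarantee. They gave no lower bound.

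In their model the learner sees the group of a case before choosing an agent, but makes no use of it. This looks harmless, since the goal is one agent for everybody. We show that it can cost a factor of $\sqrt{\min(N,M)}$ in regret, up to logarithms.

Consider a health network that compares dozens of language models across hundreds of intersectional groups. A blind policy spreads each model's queries thinly over all groups, and thin data cannot separate real differences between groups from sampling noise. It is better to examine each model closely on a few random groups, less closely on more of them, and so on. Different models can be examined closely on different groups, so all these audits fit into one stream.

Our contributions are as follows.

- We determine the minimax regret of fair classifier selection, up to logarithmic factors, for all spectral gaps and all group distributions. The formula covers the whole range from bandit to batch feedback, and from blind to unrestricted routing (Theorems 5.1 and 5.2).
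- We attain it by giving each group its own random ranking of the agents. With two queries per case, the agent that makes the actual decision can be chosen without looking at the group.
- We identify limits of this saving. Routing does not help for the largest pairwise gap, so the term $\lambda\sqrt{NT/\pi_{\min}}$ of Kher et al. is necessary for every policy. The saving can also fail for overlapping subgroups (Theorem 5.3).

## 2 Related Work

Our problem comes from fair online selection, and our tools come from the estimation of functionals of many unknown means.

**Fair selection and bandits with subpopulations.** The closest work is Kher et al. (2026). Liu et al. (2026) select a fair policy by allocating samples among policy–group pairs, after first sampling every pair. Russac et al. (2021) compare ways of observing or controlling subpopulations in A/B/n testing with a linear objective. Kock et al. (2022) give minimax theory for bandits that target a functional of each arm's distribution. Ling and Ziani (2026) prove a cost of group-blindness against a benchmark that serves groups differently. Our benchmark is a single agent, so the cost of blindness here is purely statistical.

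**Auditing one model on many groups.** Kearns et al. (2018) study audits over rich families of subgroups, and Williamson and Menon (2019) express fairness through risk measures. Paes et al. (2023) show that group-specific sampling can test whether a CVaR gap is zero or at least $\epsilon$ with $O(\epsilon^{-4})$ samples, whatever the number of groups. Wang et al. (2022) estimate functionals of a population of means from noisy queries. Selection adds two difficulties: nonzero gaps must be compared, and all agents compete for the limited cases that each group supplies.

**Multilevel estimation and moment matching.** Measuring random coordinates at varying precision is the idea of precision sampling (Andoni et al., 2011). Related multiscale methods estimate symmetric norms in data streams (Błasiok et al., 2017) and risk measures in nested simulation (Giles and Haji-Ali, 2019). Our estimator is a randomized telescoping sum in the manner of Rhee and Glynn (2015). Sarkar et al. (2026) explore harmonically along one random ranking of the arms, for a different fairness objective. Our lower bound uses moment matching (Lepski et al., 1999; Cai and Low, 2011). The new ingredients are the joint routing of all agents, a truncation rule suited to arbitrary group sizes, and a construction of priors that works for every spectral gap.

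## 3 Problem Statement

There are $N\ge2$ agents and $M\ge2$ groups. Case $t$ consists of a group $S_t\in[M]$, a label $Y_t\in\{0,1\}$, and a prediction $\hat y_{t,a}\in\{0,1\}$ for each agent $a$. Cases are IID with an arbitrary joint law, and $\pi_s=\mathbb P(S_t=s)>0$.

In round $t$ the learner sees $S_t$, queries a set $Q_t$ of at most $k\le N$ agents, and deploys one of them, $A_t$. It then sees $Y_t$ and the predictions of the queried agents. Bandit feedback is $k=1$, and batch evaluation is $k=N$.

Agent $a$ has accuracy $\rho_a=\mathbb P(\hat y_{t,a}=Y_t)$ and a known cost $c_a\in[0,1]$. Its *profile* $\mu_a$ has coordinates $\mu_{a,s}=\mathbb P(\hat y_{t,a}=1\mid S_t=s)$. Given a fairness gap $g$ and $\lambda\ge0$, we use the utility and regret of Kher et al.:
$$U_a=\rho_a-\lambda g(\mu_a)-c_a,\qquad \Delta_a=\max_bU_b-U_a,\qquad R_\lambda(T)=\sum_{t=1}^T\Delta_{A_t}.$$

**Fairness gaps.** Fix positive group weights $w_s$ that sum to one. They may equal $\pi_s$, be uniform, or be chosen otherwise. A *spectral gap* is a function
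$$g(x)=\int_{\mathbb R}\psi\big(w\{s:x_s>\tau\}\big)\,d\tau,\qquad x\in\mathbb R^M,\tag{1}$$
where $\psi$ is concave on $[0,1]$ and $\psi(0)=\psi(1)=0$. Examples include:

- the *largest pairwise gap* $\max_sx_s-\min_sx_s$, with $\psi=1$ on $(0,1)$;
- the *average pairwise gap* $\sum_{s,s'}w_sw_{s'}|x_s-x_{s'}|$, with $\psi(v)=2v(1-v)$;
- the *tail gap* between the means of the top and bottom $u$-fractions of the weight, with $\psi(v)=\min\{1,v/u,(1-v)/u\}$ and $u\le1/2$.

We call a finite-valued pointwise supremum of spectral gaps *anonymous*. This is the Kusuoka (2001) form of a law-invariant measure of dispersion. By duality and rearrangement, it includes every $L_p(w)$ deviation from the mean. Anonymous gaps are nonnegative, sublinear, and unchanged by adding a constant (Appendix A.1).

**Dependence on the group.** Let $\mathcal F_{t-1}$ be the observed history. For $\Gamma\ge1$, a policy is *$\Gamma$-balanced* if, for all $t,a,s,s'$,
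$$\mathbb P(a\in Q_t\mid\mathcal F_{t-1},S_t=s)\le\Gamma\,\mathbb P(a\in Q_t\mid\mathcal F_{t-1},S_t=s').$$
Group-blind policies, including all those studied by Kher et al., have $\Gamma=1$. The value $\Gamma=\infty$ means no restriction.

## 4 Technical Approach: Harmonic Routing

We use phased elimination (Even-Dar et al., 2006). Within a phase, each group sends a share proportional to $1/r$ of its cases to the agent it ranks $r$th. The top ranks are flattened to respect $\Gamma$.

> **Algorithm 1: Elimination with Harmonic Routing**
>
> Start with $\mathcal A=[N]$. Run phases of lengths $\ell=1,2,4,\dots$ until $T$ cases have been served. In each phase:
>
> 1. Set $N'=|\mathcal A|$, $k'=\min(k,N')$ and $J=\lfloor\log_2\min(\Gamma,N'/k')\rfloor$.
> 2. For each group $s$, draw an independent uniformly random ranking $r_s:\mathcal A\to[N']$.
> 3. On each case, make $k'$ independent draws from $\mathcal A$ with probabilities proportional to $1/\max\{r_{S_t}(a),N'2^{-J}\}$. Query the agents drawn and deploy the first.
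> 4. From this phase's data, compute the estimates $\hat U_a$ and the radius $\epsilon$ of Theorem A.1.
> 5. Remove every agent with $\hat U_a<\max_{b\in\mathcal A}\hat U_b-2\epsilon$.

For each $j\le J$, an agent lies in the top $2^{-j}$ fraction of the ranking in about a $2^{-j}$ fraction of the groups. In those groups it receives $2^j$ times its uniform share, up to a logarithm. The estimator starts with crude rates for all groups. It then uses these progressively smaller samples of groups to estimate the effect of refining the rates. The corrections shrink as fast as the samples do, so each level contributes a comparable variance.

## 5 Theoretical Results

The minimax regret is governed by two moduli of the gap. For $z>0$, let
$$\alpha(z)=\max\Big\{g(x):\|x\|_\infty\le1,\ z\sum_s\pi_sx_s^2\le1\Big\},$$
$$\beta(z)=\max\Big\{g(x):\|x\|_\infty\le1,\ z\max_s\pi_sx_s^2\le1\Big\}.$$
Thus $\alpha(z)$ is the unfairness that $z$ cases can miss when its pattern is known in advance. The larger quantity $\beta(z)$ is the unfairness that can stay below the noise level of each group separately. Both are nonincreasing. Rescaling $x$ shows that $\sqrt z\,\alpha(z)$ and $\sqrt z\,\beta(z)$ are nondecreasing.

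Assume $kT\ge N$, and define
$$n=\frac{kT}N,\qquad \nu=\min(\Gamma n,T),\qquad \mathcal R_T=T\Big(\frac1{\sqrt n}+\lambda\alpha(n)+\lambda\beta(\nu)\Big).$$
We write $L=8\log(NT/w_{\min})$, where $w_{\min}=\min_sw_s$. The letters $C$ and $c$ denote positive universal constants.

**Theorem 5.1 (Regret Bound of Harmonic Routing).** *Let $g$ be anonymous. Algorithm 1 is $\Gamma$-balanced, needs no knowledge of $\pi$, and satisfies on every instance*
$$\mathbb E[R_\lambda(T)]\le CL^4\,\mathcal R_T.$$

*(a) The deployed agent $A_t$ is independent of case $t$. If $k\ge2$, the same regret bound holds for a $\Gamma$-balanced variant that chooses $A_t$ before seeing $S_t$.*

*(b) Suppose that $k=1$, $\Gamma=\infty$, and the best agent is unique. Let $\Delta_{\min}$ be the smallest positive $\Delta_a$, and put $\alpha_*=\sup_z\sqrt z\,\alpha(z)$ and $\beta_*=\sup_z\sqrt z\,\beta(z)$. Then*
$$\mathbb E[R_\lambda(T)]\le CL^9\Big(\sum_{a:\Delta_a>0}\frac{1+\lambda^2\alpha_*^2}{\Delta_a}+\frac{\lambda^2\beta_*^2}{\Delta_{\min}}\Big).$$

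By (a), the deployed prediction has profile $\sum_a\mathbb P(A_t=a)\mu_a$. Convexity then bounds its gap by $\mathbb E\,g(\mu_{A_t})$, just as for a blind policy.

*Proof sketch* (full proof in Appendix A). A spectral gap is a mixture of centered tail sums, and tail sums are determined by the hinge function $\sum_sw_s(\mu_s-\tau)_+$. We estimate this function by a telescoping sum over precision levels. Refinement of a group stops when its importance-weighted correction would become too large. The bias from groups stopped early is controlled by $\alpha(n)$, and the bias from the others by $\beta(\nu)$.

**Theorem 5.2 (Matching Lower Bound).** *Let $g$ be spectral and let $\pi$ be arbitrary. Take any $\Gamma$-balanced policy, which may know $\pi$, and any rule that recommends an agent $\hat a$ after $T$ cases. Some instance with proportions $\pi$ and zero costs satisfies*
$$\mathbb E[\Delta_{\hat a}]\ge c\Big(\frac1{\sqrt n}+\lambda\alpha(n)+\frac{\lambda\beta(\nu)}{L^4}\Big).$$

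Recommending $A_t$ for a uniformly random $t$ gives $\mathbb E[\Delta_{\hat a}]=\mathbb E[R_\lambda(T)]/T$. Hence, up to logarithmic factors, the minimax regret is $\mathcal R_T$, and the minimax loss of the final choice is $\mathcal R_T/T$.

*Proof sketch* (full proof in Appendix B). For the third term, we compare rates drawn from the arcsine law with rates drawn from a randomly rotated Chebyshev grid. Their low moments agree, so the data cannot distinguish them. Sharing a grid makes the groups positively dependent, and this lowers the expectation of every spectral gap.

Table 1 evaluates the formula. For the average pairwise gap with $k=1$, the full trade-off in that setting is $\tilde\Theta\big(\sqrt{(N+M+NM/\Gamma)T}\big)$. The blind column is a lower bound for Thompson sampling with any prior.

| Gap | Blind ($k=1,\Gamma=1$) | Aware ($k=1,\Gamma=\infty$) | Batch ($k=N$) |
|---|---|---|---|
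| Largest pairwise | $\sqrt{NMT}$ | $\sqrt{NMT}$ | $\sqrt{MT}$ |
| Tail, $u\ge1/M$ | $\sqrt{NMT}$ | $\sqrt{(N/u+M)T}$ | $\sqrt{MT}$ |
| Average pairwise | $\sqrt{NMT}$ | $\sqrt{(N+M)T}$ | $\sqrt{MT}$ |

*Table 1: Minimax regret for $\lambda=1$ and $w_s=\pi_s=1/M$, up to logarithmic factors and capped at $T$ (Appendix B.4).*

For the largest pairwise gap and any $\pi$, both moduli have order $\min\{1,(z\pi_{\min})^{-1/2}\}$. So when $k=1$ and $T\pi_{\min}\ge N$, every policy has worst-case regret $\Omega(\sqrt{NT}+\lambda\sqrt{NT/\pi_{\min}})$.

Convexity of the gap alone does not suffice for Theorem 5.1. For a family $\mathcal G$ of sets of groups, consider the subgroup gap of Kearns et al. (2018):
$$g_{\mathcal G}(x)=\max_{E\in\mathcal G}\Big|\sum_{s\in E}\pi_s(x_s-\bar x)\Big|,\qquad \bar x=\sum_s\pi_sx_s.$$
For equal groups, Cauchy–Schwarz gives $\alpha(n)\le n^{-1/2}$ and $\beta(T)\le\sqrt{M/T}$. The formula would therefore predict regret $\tilde O(\sqrt{(N+M)T})$ at $k=\lambda=1$ and $\Gamma=\infty$. The next theorem shows that the product $NM$ returns.

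**Theorem 5.3 (Anonymity Cannot Be Dropped).** *For all sufficiently large $M$ and equal groups, there is a family $\mathcal G$ with the following property. For $g=g_{\mathcal G}$, every policy and recommendation rule satisfy $\mathbb E[\Delta_{\hat a}]\ge c\lambda\min\{1,\sqrt{NM/(kT)}\}$ on some instance.*

## 6 Discussion and Conclusion

The statistical cost of fairness has two parts. The part measured by $\alpha$ is paid once for each agent. The part measured by $\beta$ is paid once for each agent by a blind policy, but only once in total by a policy that routes by group.

The results have several **limitations**. The logarithmic factors are large, and we have not studied running time or empirical performance. For anonymous gaps that are not spectral, we do not claim that the upper bound is tight. When $k=1$, the independence in Theorem 5.1(a) averages over the rankings. For fixed rankings, different groups are served by different mixtures of agents. The parameter $\Gamma$ limits this effect, and a second query removes it.

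Directions for **future work** include delayed labels, label-conditional gaps, and the optimal dependence on the number of classes. It would also be useful to characterize the families of overlapping subgroups for which routing helps.

## A Regret Bound Proofs for Harmonic Routing

We first express gaps through tail sums. We then show that one phase audits all active agents simultaneously, and finally sum over phases. Inequalities between vectors are coordinatewise.

### A.1 Tail Sums

For $x\in\mathbb R^M$ and $u\in(0,1]$, put $H_x(\tau)=\sum_sw_s(x_s-\tau)_+$ and
$$\Phi_u(x)=\max\Big\{\langle y,x\rangle:0\le y\le w,\ \sum_sy_s=u\Big\}=\min_{\tau\in\mathbb R}\{u\tau+H_x(\tau)\}.\tag{2}$$
The equality is linear programming duality (Rockafellar and Uryasev, 2000). The maximum is attained with $y_s\in\{0,w_s\}$ for all but at most one $s$. The minimum is attained at a coordinate of $x$.

The function $\Phi_u$ is monotone and sublinear, and $\Phi_1$ is the weighted mean. The ratio $\Phi_u(x)/u$ is nonincreasing in $u$. For $x\ge0$, $\Phi_u(x)$ is nondecreasing in $u$.

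The spectral gap of the tent $v\mapsto\min(u,v)-uv$ is $D_u=\Phi_u-u\Phi_1$, and $D_u(x)=D_{1-u}(-x)$. In (1) we may replace $\psi$ by its linear interpolant on the finitely many values $w(E)$, $E\subseteq[M]$. That interpolant is a nonnegative combination of tents. Hence every spectral gap has the form
$$g=\int D_u\,m(du),\tag{3}$$
where $m\ge0$ is finitely supported in $[w_{\min},1-w_{\min}]$. This gives the properties of anonymous gaps stated in Section 3. We write $\bar u=\min(u,1-u)$.

### A.2 Auditing All Agents in One Phase

**Theorem A.1 (Joint Audit).** *Consider a complete phase of length $\ell\le T$. Put $n'=k'\ell/N'$ and $\nu'=\min(\Gamma n',\ell)$. Let $\hat\alpha,\hat\beta$ be the moduli computed with the empirical group frequencies $\hat\pi$ of the phase. There are estimates $\hat U_a$ such that, with probability at least $1-T^{-2}$, all active agents satisfy*
$$|\hat U_a-U_a|\le\epsilon:=C\Big(\frac L{\sqrt{n'}}+\lambda L^3\big(\hat\alpha(n')+\hat\beta(\nu')\big)\Big),$$
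*and moreover*
$$\epsilon\le CL^4\Big(\frac1{\sqrt{n'}}+\lambda\alpha(n')+\lambda\beta(\nu')\Big).$$

**Proof.** We drop the primes, leaving $L$ unchanged. Number the groups so that $w_1$ is the largest weight. Until Step 6, condition on the groups of all cases in the phase. Fix an agent, and write $\mu$ for its profile and $r_s$ for its ranks.

Given the groups, routing is independent of the predictions. We may therefore regard the agent's observed predictions in group $s$ as an initial segment of an infinite IID Bernoulli$(\mu_s)$ sequence. These sequences are independent of the rankings and the draws. Each use of a concentration inequality below fails with probability at most $2e^{-L}$, and we count the uses at the end.

**1. Lower confidence bounds.** For $0\le j\le J$, set
$$h_{s,j}=\sqrt{\frac{32L^2}{2^jn\hat\pi_s}}\in(0,\infty].$$
Let $\xi_{s,-1}=0$. If $h_{s,j}\ge1$, put $\xi_{s,j}=0$. Otherwise let $\hat\mu_{s,j}$ be the mean of the first $\lceil L/h_{s,j}^2\rceil$ terms of the sequence, and put $\xi_{s,j}=\max(\xi_{s,j-1},\hat\mu_{s,j}-h_{s,j})$. By Hoeffding's inequality,
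$$\mu_s-2h_{s,j}\le\xi_{s,j}\le\mu_s.\tag{4}$$
In particular, $0\le\xi_{s,j}-\xi_{s,j-1}\le3h_{s,j}$ for $j\ge1$.

**2. Which bounds are observed.** Draw independent uniform $\zeta_s\in(0,1)$, and let $I_{s,j}=\mathbf 1\{r_s-\zeta_s\le N2^{-j}\}$. These indicators are nonincreasing in $j$ and independent across groups. They satisfy $\mathbb EI_{s,j}=2^{-j}$.

The normalizing sum of the routing probabilities lies in $[1,L]$. If $I_{s,j}=1$, then $\max(r_s,N2^{-J})\le2N2^{-j}$. One draw then selects the agent with probability at least $p=2^j/(2LN)$. Since $kp\le1$, the agent is queried on a case of group $s$ with probability at least
$$1-(1-p)^k\ge\frac{kp}2=\frac{2^jk}{4LN}.\tag{5}$$
Its number of observations in that group is therefore binomial with mean at least $8L/h_{s,j}^2$. When $h_{s,j}<1$, Chernoff's bound gives at least $4L/h_{s,j}^2$ observations. So $\xi_{s,0},\dots,\xi_{s,j}$ can be computed whenever $I_{s,j}=1$. On the failure event the algorithm uses arbitrary estimates.

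**3. Estimating the hinge function.** For $\eta\ge0$, let the *depth* $J_s$ be the largest $j\in\{1,\dots,J\}$ with
$$w_s2^jh_{s,j}\le\eta.$$
Set $J_s=0$ if there is no such $j$ or if $s=1$. Write $\xi_s=\xi_{s,J_s}$. Define $x=x(\eta)$ by $x_1=0$ and $x_s=\min(1,h_{s,J_s})$ for $s\ne1$. The estimator is
$$\hat H_\eta(\tau)=\sum_sw_s(\xi_{s,0}-\tau)_++\sum_sW_s,\qquad W_s=w_s\sum_{j=1}^{J_s}2^jI_{s,j}\big[(\xi_{s,j}-\tau)_+-(\xi_{s,j-1}-\tau)_+\big].$$
We claim that, for all $\eta\ge0$ and $\tau\ge0$,
$$H_{\xi-3x}(\tau)-32L^2\eta\le\hat H_\eta(\tau)\le H_{\xi+3x}(\tau)+32L^2\eta.\tag{6}$$

Condition on Bernoulli sequences that satisfy (4), and first fix $\eta$ and $\tau$. The $W_s$ are then independent, and $\mathbb E\hat H_\eta(\tau)=H_\xi(\tau)$.

Let $y_s=(\xi_s-\tau)_+\le1$, and consider a group with $J_s\ge1$. The $j$th bracket in $W_s$ lies in $[0,\min(3h_{s,j},y_s)]$. The quantity $2^{j/2}\min(3h_{s,j},y_s)$ is nondecreasing in $j$. Call its value at $j=J_s$ by the name $\theta_s$. If $i$ is the largest $j\le J_s$ with $I_{s,j}=1$, a geometric sum gives $0\le W_s\le4w_s\theta_s2^{i/2}$, and $W_s=0$ when $i=0$. Each value of $i$ has probability at most $2^{-i}$. By the definition of the depth,
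$$W_s\le12\eta,\qquad \mathbb EW_s^2\le16Jw_s^2\theta_s^2\le48J\eta\,w_s\min(3x_s,y_s).$$
Put $V=\sum_sw_s\min(3x_s,y_s)=H_\xi(\tau)-H_{\xi-3x}(\tau)$. Bernstein's inequality and $J\le L$ give
$$|\hat H_\eta(\tau)-H_\xi(\tau)|\le\sqrt{96JL\eta V}+8L\eta\le V+32L^2\eta.$$
This yields the left side of (6). The right side follows because $H_\xi+V\le H_{\xi+3x}$ by convexity.

Finitely many pairs $(\eta,\tau)$ suffice. The depths change at no more than $MJ$ values of $\eta$, so we need only those values and $0$. For each of them, the three hinge functions in (6) are piecewise linear and eventually zero. Their breakpoints lie among the numbers $\xi_{s,j}$ and $\xi_s\pm3x_s$, which the conditioning has fixed. So we need only $\tau=0$ and at most $M(J+3)$ further values.

**4. Choosing the depths.** Let $\mu'$ be $\mu$ with its first coordinate replaced by $\xi_{1,0}$. By (4), $\mu'-2x\le\xi\le\mu'$. Set $\hat\Phi_u=\min_{\tau\ge0}\{u\tau+\hat H_\eta(\tau)\}$. Since $\xi+3x\ge0$, (2) and (6) give
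$$|\hat\Phi_u-\Phi_u(\mu')|\le5\Phi_u(x(\eta))+32L^2\eta.$$
The right side is known to the learner. For each $u$, use the $\eta$ that minimizes it, and call the minimum $e_u$. Since $u\Phi_1\le\Phi_u$, we have $ue_1\le e_u$.

To bound $e_u$, define
$$\mathcal Z=\Big\{z\in[0,1]^M:z_1=0,\ n\sum_s\hat\pi_sz_s^2\le1\Big\},\qquad \phi_u=\max_{z\in\mathcal Z}\Phi_u(z)>0.$$
Also let $b_1=0$ and $b_s=\min\{1,(\nu\hat\pi_s)^{-1/2}\}$ for $s\ne1$. We claim that
$$e_u\le CL^2\phi_u+CL\,\Phi_u(b).\tag{7}$$

Take $\eta=\phi_u$. Write $x=x'+x''$, where $x'$ is supported on the groups with $J_s=J$ and $x''$ on the rest. Since $2^Jn\ge\nu/2$, we have $x'\le8Lb$.

Now let $s\ne1$ have $J_s<J$ and $\hat\pi_s>0$, and write $h=h_{s,J_s}$. Then $n\hat\pi_sh^2=32L^22^{-J_s}$. Maximality of the depth gives $\eta<\sqrt2\,w_s2^{J_s}h$, and hence $n\hat\pi_sh\le64L^2w_s/\eta$. As $x''_s\le h$, it follows that
$$n\hat\pi_s(x''_s)^2\le64L^2\min\{1,\ w_sx''_s/\eta\}.$$
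This inequality is trivial for all other groups.

Let $E$ be the support of a maximizer in (2) for $\Phi_u(x'')$ that has at most one fractional coordinate. Put $\chi=\Phi_u(x'')/\eta$. Use the first entry of the minimum for the fractional coordinate and the second entry for the others. This gives
$$n\sum_{s\in E}\hat\pi_s(x''_s)^2\le64L^2(1+\chi).$$
Thus $x''\mathbf 1_E/(8L\sqrt{1+\chi})\in\mathcal Z$. Since $\Phi_u(x''\mathbf 1_E)=\Phi_u(x'')$, we obtain $\chi\le8L\sqrt{1+\chi}$. Therefore $\chi\le128L^2$, which proves (7).

**5. From tail sums to the gap.** For $u\le1/2$, put $\hat D_u=\hat\Phi_u-u\hat\Phi_1$. For $u>1/2$, apply Steps 1–4 to the complemented predictions and use $D_u(\mu)=D_{1-u}(\mathbf 1-\mu)$.

Let $v$ be the vector with $v_1=\min\{1,(n\hat\pi_1)^{-1/2}\}$ and zeros elsewhere. By (4), $|\mu'-\mu|\le12Lv$. Hence, for every $u\in(0,1)$,
$$|\hat D_u-D_u(\mu)|\le2e_{\bar u}+12L\big(D_u(v)+D_u(-v)\big).\tag{8}$$

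Suppose first that $g$ is spectral, as in (3). We claim that every $z\ge0$ with $z_1=0$ satisfies
$$\int\Phi_{\bar u}(z)\,m(du)\le8\max\{g(x):|x|\le z\}.\tag{9}$$
Split the groups $2,\dots,M$ into two sets by adding each in turn to the lighter set. The two weights differ by at most $w_1$ and sum to $1-w_1$, so each is at most $1/2$. Let $z'$ be the restriction of $z$ to either set. For $u\le1/2$ we have
$$\Phi_u(z')\ge2u\Phi_{1/2}(z')=2u\Phi_1(z'),$$
and so $\Phi_u(z')\le2D_u(z')$. Consequently $\Phi_{\bar u}(z')\le2D_u(z')+2D_u(-z')$ for every $u$. Integrating and adding the two sets proves (9).

Now integrate (8) against $m$, using (7). We have $g(\pm v)\le\hat\alpha(n)$, and (9) gives $\int\Phi_{\bar u}(b)\,m(du)\le8\hat\beta(\nu)$. For the remaining term, let $z^i\in\mathcal Z$ attain $\phi_{2^{-i}}$. On the range $2^{-i-1}<\bar u\le2^{-i}$,
$$\phi_{\bar u}\le\Phi_{2^{-i}}(z^i)\le2\Phi_{\bar u}(z^i).$$
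By (9), each such range contributes at most $16\hat\alpha(n)$ to $\int\phi_{\bar u}\,m(du)$. At most $L$ ranges meet the support of $m$. Thus $\hat g=\int\hat D_u\,m(du)$ satisfies
$$|\hat g-g(\mu)|\le CL^3\big(\hat\alpha(n)+\hat\beta(\nu)\big).\tag{10}$$

This holds for all spectral gaps on the same event. If $g$ is a supremum of spectral gaps, let $\hat g$ be the supremum of their estimates. Their moduli are at most those of $g$, so (10) still holds.

**6. Accuracy and the true proportions.** Now condition only on the rankings. Let $q_{s,a}$ be the probability of querying $a$ on a case of group $s$. By (5) with $j=0$, $q_{s,a}\ge k/(4LN)$. The variables
$$\mathbf 1\{a\in Q_t,\ \hat y_{t,a}=Y_t\}/q_{S_t,a}$$
are IID with mean $\rho_a$. Their range and variance are at most $4LN/k$. Let $\hat\rho_a$ be their average, clipped to $[0,1]$. Bernstein's inequality gives $|\hat\rho_a-\rho_a|\le CL/\sqrt n$. Together with (10), this proves the first assertion for $\hat U_a=\hat\rho_a-\lambda\hat g_a-c_a$.

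By Chernoff's bound, $\hat\pi_s\ge\pi_s/2$ for every group with $\ell\pi_s\ge8L$. Every other group has $\nu\pi_s\le8L$. Splitting a feasible vector between these two kinds of groups gives
$$\hat\alpha(n)\le\sqrt2\,\alpha(n)+\sqrt{8L}\,\beta(\nu),\qquad \hat\beta(\nu)\le\sqrt{8L}\,\beta(\nu).$$
This proves the second assertion.

With $N$ again the original number of agents, we used concentration at most $8M^2N^3$ times. Since $e^{-L}\le(NMT)^{-8}$, the total failure probability is at most $T^{-2}$. ∎

### A.3 Regret Bound (Theorem 5.1)

**1. Balance.** Given the rankings, an agent's probabilities in a single draw differ across groups by a factor of at most $2^J\le\Gamma$. The map $p\mapsto1-(1-p)^{k'}$ is increasing, concave, and zero at zero. So the same holds for the probabilities of being queried. Since $S_t$ is independent of the past and of the rankings, averaging given $\mathcal F_{t-1}$ proves balance.

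**2. Gap-free regret.** Let phase $i\ge0$ have length $\ell_i=2^i$, radius $\epsilon_i$, and largest active utility gap $\delta_i$. With probability at least $1-1/T$, Theorem A.1 holds in every complete phase. On this event no best agent is removed, and $\delta_{i+1}\le4\epsilon_i$.

In phase $i$ we have $n'\ge n\ell_i/T$ and $\nu'\ge\nu\ell_i/T$. The scaling of the moduli gives $\epsilon_i\le CL^4\mathcal R_T/\sqrt{T\ell_i}$. Phase $i+1$ therefore costs at most
$$8\ell_i\epsilon_i\le CL^4\mathcal R_T\sqrt{\ell_i/T},$$
and these bounds sum to at most $CL^4\mathcal R_T$. Phase $0$ and the failure event each contribute at most $\delta_0\le2+\lambda\beta(1)\le2\mathcal R_T$.

**3. Part (a).** The rankings are uniform and independent of the cases. Given the earlier phases and case $t$, the agent $A_t$ is therefore uniform on the active set. This proves independence.

For $k\ge2$, deploy a uniformly random active agent and run the audit with the other $k-1$ queries. Balance is preserved. The quantities $n'$ and $\nu'$ shrink by a factor of at most two, which changes only the constant.

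**4. Part (b).** Let $\Xi$ be the expression in parentheses in (b). While a suboptimal agent is active, we have $N'\le2\delta_i\sum_{a:\Delta_a>0}1/\Delta_a$ and $\delta_i\ge\Delta_{\min}$. Here $n'=\ell_i/N'$ and $\nu'=\ell_i$. On the event of Step 2,
$$\ell_i\delta_{i+1}^2\le CL^8\big((1+\lambda^2\alpha_*^2)N'+\lambda^2\beta_*^2\big)\le CL^8\,\Xi\,\delta_i.$$
Hence $(\ell_{i+1}\delta_{i+1})^2\le CL^8\,\Xi\,\ell_i\delta_i$. Also $\delta_0\le2+\lambda\alpha_*$, so $\delta_0\le(2+\lambda\alpha_*)^2/\delta_0\le5\Xi$. By induction, $\ell_i\delta_i\le CL^8\Xi$ in each of the at most $L$ phases. The failure event adds at most $\delta_0$. ∎

## B Lower Bound Proofs

All costs are zero. Unless stated otherwise, $Y_t$ is an independent fair coin, and the predictions are independent given the group. Every accuracy is then $1/2$, so an instance is specified by its profiles. Let $K_{a,s}$ count the queries to agent $a$ on cases of group $s$. To prove Theorem 5.2, it suffices to obtain each of its three terms on a separate instance.

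### B.1 The First Two Terms (Theorem 5.2)

We use the change of measure of Auer et al. (2002). Let $x$ attain $\alpha(n)$. Under $P_0$, every agent has profile $\frac12+x/8$. Under $P_a$, agent $a$ instead has the constant profile $\frac12$, so all other agents have utility gap $\lambda\alpha(n)/8$.

The divergence of Bernoulli$(\frac12+\varepsilon)$ from Bernoulli$(\frac12)$ is at most $4\varepsilon^2$. Also $\sum_a\mathbb E_0K_{a,s}\le kT\pi_s$. Therefore
$$\frac1N\sum_a\mathrm{KL}(P_0\|P_a)\le\frac n{16}\sum_s\pi_sx_s^2\le\frac1{16}.$$
By Pinsker's and Jensen's inequalities, the average of $P_a(\hat a=a)$ is at most $1/N+1/\sqrt{32}<3/4$. So some instance has $\mathbb E\Delta_{\hat a}\ge\lambda\alpha(n)/32$.

For the accuracy term, let each agent independently report the fair label correctly with probability $\frac12-\frac1{8\sqrt n}$. Under $P_a$, raise this probability to $\frac12$ for agent $a$. All profiles are constant, and the same computation gives $\mathbb E\Delta_{\hat a}\ge1/(32\sqrt n)$.

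### B.2 The Third Term (Theorem 5.2)

A *probe* of an agent is an adaptive randomized procedure that repeatedly names a group and receives a fresh prediction for that group. A *budget* limits the number of such queries, per group or in total.

**Lemma B.1 (Hiding one agent).** *Let $\Pi_0,\Pi_1$ be priors on profiles. Suppose that $\Pi_0(g\ge\theta+\delta)\ge15/16$ and $\Pi_1(g\le\theta)\ge15/16$ for some $\theta$. Suppose also that some budget has the following properties.*

1. *For every probe within the budget, its output laws under the two priors differ by at most $1/32$ in total variation.*
2. *On every instance, the policy exceeds the budget on a uniformly random agent with probability at most $3/32$.*

*Then $\mathbb E\Delta_{\hat a}\ge\lambda\delta/4$ on some instance.*

**Proof.** Condition each prior on its stated event. This moves it by at most $1/16$ in total variation. Under $P_0$, draw all profiles independently from the conditioned $\Pi_0$. Under $P_a$, draw the profile of $a$ from the conditioned $\Pi_1$ instead.

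Let $\mathcal E_a$ be the event that the policy respects the budget on $a$ and recommends another agent. The average of $P_0(\mathcal E_a)$ is at least $1/2-3/32$. A probe within the budget can decide $\mathcal E_a$ by simulating the stream, the policy, and the other agents. Hence $P_a(\mathcal E_a)\ge P_0(\mathcal E_a)-1/32-2/16$, and the average of $P_a(\mathcal E_a)$ is at least $1/4$. Under $P_a$, this event implies $\Delta_{\hat a}\ge\lambda\delta$. ∎

We now construct the priors. We may assume $\beta(\nu)>0$.

**1. Groups of comparable size.** Let $B_0=\{s:\nu\pi_s\le1\}$, and let $B_i=\{s:4^{i-1}<\nu\pi_s\le4^i\}$ for $i\ge1$. At most $L$ of these sets are nonempty. Let $x$ attain $\beta(\nu)$. By subadditivity, some $B=B_i$ satisfies $g(x\mathbf 1_B)\ge\beta(\nu)/L$. On this set, $|x_s|\le2^{1-i}$.

Call the singletons of $B$, together with the complement of $B$, the *blocks*. The set function $f(E)=\psi(w(E))$ is nonnegative and submodular. Let $G(p)$ be its expectation on a random union of blocks, each included independently with probability $p$. Then $G$ is a polynomial with $G(0)=G(1)=0$. It is concave, because $G''$ is a sum of expected second differences of $f$.

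On a uniformly random set, a nonnegative submodular function has expectation at least a quarter of its maximum (Feige et al., 2011, Theorem 2.1). The level sets of $x\mathbf 1_B$ are unions of blocks. So (1) gives $g(x\mathbf 1_B)\le2^{2-i}\cdot4G(1/2)$, and therefore
$$2^{-i}G(1/2)\ge\frac{\beta(\nu)}{16L}.\tag{11}$$

**2. Matching moments and separating gaps.**

**Lemma B.2.** *For every integer $d\ge2$ there are two product laws for $X\in[-1,1]^M$ with the following properties.*

1. *Outside $B$, all coordinates equal one constant, the same under both laws.*
2. *On $B$, the marginals have equal moments of every order below $d$.*
3. *$\mathbb E_0g(X)-\mathbb E_1g(X)\ge c\,G(1/2)/d^3$.*

**Proof.** In this proof $\pi$ denotes the usual constant. Fix $q\in\{d,d+1\}$ and $\omega\in[0,1)$. Outside $B$, set $X_s=\cos(2\pi\omega)$. On $B$, set $X_s=\cos(2\pi\Theta_s)$ with independent angles $\Theta_s$. Under law $0$, each angle is uniform on $[0,1)$. Under law $1$, it is uniform on the grid $\{\omega+j/q:1\le j\le q\}$. This grid integrates trigonometric polynomials of degree below $q$ exactly, so properties 1 and 2 hold.

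Now take $\omega$ uniform, and consider the threshold $\tau=\cos(\pi p)$ in (1). A coordinate exceeds $\tau$ exactly when its angle lies in a fixed arc of length $p$. Under law $0$, the blocks exceed $\tau$ independently with probability $p$. The integrand therefore has mean $G(p)$.

Under law $1$, the distribution of $X$ is unchanged if the complement of $B$ also receives an independent uniform grid angle. Given $\omega$, the blocks then exceed $\tau$ independently, with probability equal to the fraction of grid points in the arc. Almost surely this fraction is $\lfloor qp\rfloor/q$ or $\lceil qp\rceil/q$, and its mean is $p$. The integrand therefore has mean $G_q(p)$, where $G_q$ interpolates $G$ linearly between multiples of $1/q$. Averaged over $\omega$, the difference of the expected gaps is
$$\gamma_q=\pi\int_0^1\big(G(p)-G_q(p)\big)\sin(\pi p)\,dp.$$

By concavity, $G$ is a mixture of tents:
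$$G(p)=\int_0^1\big(\min(u,p)-up\big)\,|G''(u)|\,du.$$
Write $\|\cdot\|$ for the distance to the nearest integer. For the tent at $u$, the interpolation error vanishes outside the cell containing $u$. On that cell it is nonnegative and concave, with maximum at least $\|qu\|/(2q)$. On the middle half of the cell it is at least a quarter of its maximum, and there $\sin(\pi p)\ge1/(2q)$. Hence
$$\gamma_q\ge\frac c{q^3}\int_0^1\|qu\|\,|G''(u)|\,du.$$
Finally, $\|du\|+\|(d+1)u\|\ge\bar u$, and $\int_0^1\bar u\,|G''(u)|\,du=2G(1/2)$. So some choice of $q$ and $\omega$ gives property 3. ∎

Apply the lemma with $d=\lceil\log_2M\rceil+5$, and put $\sigma=2^{-i}/50$. Let $\Pi_0,\Pi_1$ be the resulting laws of the profile $\mu=\frac12+\sigma X$. By (11),
$$\delta:=\mathbb E_0g(\mu)-\mathbb E_1g(\mu)\ge c\,\beta(\nu)/L^4.$$

**3. Concentration of the gap.** Let $z$ be a Euclidean unit vector supported on $B$. Then $2^{-i}z$ is feasible for $\alpha(\nu)$, and $\alpha(\nu)\le\alpha(n)$. So $g(\mu)$ is a convex function of $(X_s)_{s\in B}$ with Lipschitz constant at most $\alpha(n)/50$.

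By the convex Poincaré inequality, a convex $1$-Lipschitz function of independent variables in $[0,1]$ has variance at most one (Boucheron et al., 2013, Theorem 3.17). Thus $g(\mu)$ has standard deviation at most $\alpha(n)/25$ under either prior.

If $\delta\le\alpha(n)$, Appendix B.1 already gives the required bound. Otherwise, by Chebyshev's inequality, $g(\mu)$ lies within $\delta/3$ of its mean with probability at least $15/16$ under each prior. The separation required by Lemma B.1 then holds with $\delta/3$ in place of $\delta$.

**4. Indistinguishability.** Let the budget be $m_0=24\cdot4^i+d$ queries in each group of $B$, with no limit elsewhere. Code predictions as signs. In a group $s\in B$, the first $m_0$ predictions have density $\mathbb E\prod_{l\le m_0}(1+2\sigma X_sz_l)$ with respect to the uniform law on $\{\pm1\}^{m_0}$.

By Parseval's identity and the matching moments, the squared $L_2$ distance between the two densities is at most
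$$4\sum_{j\ge d}\binom{m_0}j(2\sigma)^{2j}\le4\sum_{j\ge d}\Big(\frac{4em_0\sigma^2}j\Big)^j\le5\cdot8^{-d}.$$
Here we used $4m_0\sigma^2\le d/25$. The total variation distance is therefore at most $2^{-d}$ per group. The priors are products and agree outside $B$. So the first condition of Lemma B.1 holds, since $M2^{-d}\le1/32$.

**5. Balanced policies respect the budget.** Fix $s\in B$. If $\nu=T$, then $K_{a,s}$ is at most the number of cases from group $s$. Hence $\mathbb E2^{K_{a,s}}\le e^{T\pi_s}\le e^{4^i}$, and $\mathbb P(K_{a,s}>m_0)\le2^{-d}$.

Otherwise $\nu=\Gamma n$. Put
$$p_{t,a}=\min_{s'}\mathbb P(a\in Q_t\mid\mathcal F_{t-1},S_t=s').$$
Since $\sum_ap_{t,a}\le k$, a uniformly random agent has $\sum_tp_{t,a}>16n$ with probability at most $1/16$.

By balance, $K_{a,s}$ increases in round $t$ with conditional probability at most $\Gamma\pi_sp_{t,a}$. The running value of $2^{K_{a,s}}\exp(-\Gamma\pi_s\sum_tp_{t,a})$ is therefore a supermartingale. It follows that
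$$\mathbb P\Big(K_{a,s}>m_0,\ \sum_tp_{t,a}\le16n\Big)\le2^{-m_0}e^{16\cdot4^i}\le2^{-d}.$$

In both cases, a union bound over $B$ gives the second condition of Lemma B.1. The lemma yields $\mathbb E\Delta_{\hat a}\ge\lambda\delta/12\ge c\lambda\beta(\nu)/L^4$. This completes the proof of Theorem 5.2. ∎

### B.3 Overlapping Subgroups (Theorem 5.3)

For large $M$, the Gilbert–Varshamov bound provides a binary linear code of length $M$, dimension at least $M/2$, and distance greater than $M/10$. Write its dual as $\mathcal C\subseteq\{\pm1\}^M$. Then $|\mathcal C|\le2^{M/2}$, and any $\lfloor M/10\rfloor$ coordinates of a uniform word of $\mathcal C$ are independent fair signs. Let $\mathcal G$ consist of the sets $\{s:v_s=1\}$ for $v\in\mathcal C$. Then
$$g_{\mathcal G}(x)=\frac1{2M}\max_{v\in\mathcal C}|\langle v,x-\bar x\mathbf 1\rangle|.$$

Set $m_0=\lceil320n/M\rceil$, $\sigma=1/(100\sqrt{m_0})$ and $\mu=\frac12+\sigma X$. Under $\Pi_0$, let $X$ be uniform on $\mathcal C$. Under $\Pi_1$, let it be uniform on $\{\pm1\}^M$. In both cases $\mathbb E\bar X^2=1/M$.

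Under $\Pi_0$, we have $g_{\mathcal G}(X)\ge(1-\bar X^2)/2\ge0.49$ with probability $1-o(1)$ as $M\to\infty$. Under $\Pi_1$, Hoeffding's inequality gives $\max_{v\in\mathcal C}|\langle v,X\rangle|\le0.9M$, except with probability at most $2^{M/2+1}e^{-0.405M}$. So $g_{\mathcal G}(X)\le0.46$ with probability $1-o(1)$. The gaps of the profiles are thus separated by $0.03\sigma$.

Take a total budget of $16n$ queries. The second condition of Lemma B.1 holds for every policy by Markov's inequality.

For the first condition, consider the first $m_0$ predictions in group $s$. By Pinsker's inequality, their laws under $X_s=1$ and $X_s=-1$ differ by less than $0.03$ in total variation. They can therefore be generated without reading $X_s$, unless an independent coin of bias $0.03$ lands heads. With probability $1-o(1)$, at most $0.04M$ coins land heads. A probe within the budget goes beyond $m_0$ queries in at most $16n/m_0\le0.05M$ groups.

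On this event the probe can be simulated by adaptively reading fewer than $M/10$ coordinates of $X$. Such a procedure has the same law under both priors. Lemma B.1 now gives $\mathbb E\Delta_{\hat a}\ge c\lambda\sigma\ge c\lambda\min\{1,\sqrt{M/n}\}$. ∎

### B.4 The Moduli in Table 1

All three gaps are at most $2\|x\|_\infty$. For the largest pairwise gap, a multiple of the indicator of the rarest group then shows that $\alpha(z)\asymp\beta(z)\asymp\min\{1,(z\pi_{\min})^{-1/2}\}$.

Now let $w_s=\pi_s=1/M$. A multiple of the indicator of $\lfloor M/2\rfloor$ groups shows that $\beta(z)\asymp\min\{1,\sqrt{M/z}\}$ for all three gaps.

By Cauchy–Schwarz, the tail gap is at most $2\|x\|_{L_2(\pi)}/\sqrt u$, and the average pairwise gap is at most $2\|x\|_{L_2(\pi)}$. Multiples of indicators of $\lfloor uM\rfloor$ and $\lfloor M/2\rfloor$ groups attain these bounds up to constants. Hence $\alpha(z)\asymp\min\{1,(uz)^{-1/2}\}$ for the tail gap, and $\alpha(z)\asymp\min\{1,z^{-1/2}\}$ for the average pairwise gap. Substituting into $\mathcal R_T$ gives the table. ∎
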